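# Exact and Approximate Aggregation

Claude

*Autonomous unpublished manuscript*

## How Many Coordinates a Wealth Distribution Needs

**Abstract**

How many statistics of the wealth distribution preserve policy counterfactuals? I consider one-asset incomplete-markets economies with CRRA utility, a borrowing constraint, finitely many income states, and bounded wealth. Suppose that large fortunes dissipate, equilibrium saving rules are Lipschitz in Lorenz curves and shocks, and income shares and transition probabilities are locally constant functions of the shocks. With finitely many aggregate shock values, finitely many generalized moments then determine the long-run distribution and obey an exact law of motion. With continuous shocks, $O(\log(1/\varepsilon))$ moments give long-run error $\varepsilon$, and an example shows that this order is optimal among continuous statistics. Over all distributions, the best error in aggregate saving at given prices has order $d^{-2}$ for $d$ continuous statistics, $d^{-3/2}$ for generalized moments, and $d^{-1}$ for power moments. The equilibrium conditions are verified for impatient households and weak price feedback.

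JEL Codes: C62, C63, D52, E21

Keywords: approximate aggregation, heterogeneous agents, counterfactual sufficiency, recursive equilibrium, Lorenz curves

## 1. Introduction

The aggregate state of an incomplete-markets economy includes a distribution. Applied work replaces it with a short list of numbers. Krusell and Smith (1998) found that mean wealth forecasts prices almost perfectly, a property they called approximate aggregation. Xon (2026) asks which coordinates must be added to such a record to preserve policy responses. In a 45-point economy, three directions carry 98.8 percent of the local response variation.

The count in that analysis comes from a derivative at one state, and closure of the Bellman equation is a separate requirement. I ask how many coordinates are needed across a whole set of distributions, for all policies and horizons, with no wealth grid. I also ask whether those coordinates can replace the distribution as a state variable. The setting is the one-asset model with CRRA utility, a borrowing constraint, finitely many income states, and bounded wealth.

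Theorem 1 shows that long-run aggregation can be exact. It applies to recursive equilibria in which large fortunes dissipate and saving rules are Lipschitz functions of the aggregate state. As in Krusell and Smith, the aggregate shock takes finitely many values and determines the population share of each income state. Finitely many cross-sectional averages then determine the entire distribution on the long-run set. They follow a closed law of motion, so households who track only these averages have rational expectations. From any initial state, the error vanishes geometrically. The aggregate dynamics need not be stable.

Two further theorems mark the limits of this conclusion. With continuous shocks, exact aggregation can fail, and the worst-case count has order $\log(1/\varepsilon)$ (Theorem 2). When every distribution is admitted, the count is polynomial in $1/\varepsilon$ and depends on the coordinate class (Theorem 3). In that case no choice of moments, learned or prespecified, matches the best nonlinear statistics.

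TABLE 1. Coordinates needed for error $\varepsilon$

| Distributions | Coordinate class | Count |
|---|---|---|
| Long run, finitely many shocks | Generalized moments | Finite, with $\varepsilon=0$ |
| Long run, continuous shocks | Generalized moments | $O(\log(1/\varepsilon))$, sharp in an example |
| All | Continuous statistics | Order $\varepsilon^{-1/2}$ |
| All | Generalized moments | Order $\varepsilon^{-2/3}$ |
| All | Power moments | Order $\varepsilon^{-1}$ |

The first two rows use the equilibrium conditions in Section 3.1. The others concern household aggregates at given prices.

Convexity of saving drives all three results. It makes the distance between Lorenz curves equivalent to the largest possible difference in counterfactuals. It also turns the dissipation of large fortunes into a contraction of individual wealth differences. Prices can offset that contraction, but they respond only to Lorenz curves. Finitely many points on those curves control this feedback at every scale.

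The long-run theorems take an equilibrium as given. Section 5 verifies their conditions for closed economies with impatient households and weak price feedback. I do not verify them at the Krusell–Smith calibration, and the finite count in Theorem 1 may be much larger than one.

*Related literature.* Known cases of exact aggregation use special structure, such as linear Engel curves (Gorman 1953), zero liquidity (Krusell, Mukoyama, and Smith 2011), or finitely many wealth levels (Challe and Ragot 2016). Reiter (2010) and Ahn et al. (2018) reduce linearized models. Chien, Cole, and Lustig (2011) use truncated shock histories, and Han, Yang, and E (2021) learn generalized moments. For the nonlinear model, approximate aggregation is regarded as a computational finding (Scheidegger 2026). I know of no earlier theorem giving the counts in Table 1. Cao (2020) discusses existence of recursive equilibrium.

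The mathematical methods have established sources. Concavity of consumption is due to Carroll and Kimball (1996); Ma, Stachurski, and Toda (2020) treat borrowing constraints with random returns. The principle that contraction and compact feedback produce a finite-dimensional attractor goes back to Mallet-Paret (1976) and Mañé (1981). Chepyzhov and Vishik (2002) give covering estimates for forced systems. The random projection follows Hunt and Kaloshin (1999). The work here is to find two metrics in which this principle survives kinked saving rules and mass points.

The exponents in Theorem 3 are known widths of function classes (Gluskin 1974; DeVore, Howard, and Micchelli 1989; DeVore et al. 1993). The new step is to show that they govern the household model, even for arbitrarily small transfers.

Section 2 defines the targets and their geometry. Section 3 treats the long run, Section 4 treats unrestricted distributions, and Section 5 gives conditions on primitives.

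## 2. Households, records, and policy targets

### 2.1. Household problem

A household has wealth $a\ge0$, income state $j\in\{1,\dots,J\}$, discount factor $\beta\in(0,1)$, and marginal utility $c^{-\gamma}$ with $\gamma>0$. Its constraints are

$$c_t+a_{t+1}=R_ta_t+y_t(j_t),\qquad a_{t+1}\ge0. \tag{1}$$

A *policy environment* is a process of aggregate histories that determines after-tax returns, after-tax incomes, and income transition matrices. Individual income does not affect this process. Conditional on it, income is a Markov chain and the cross section follows its law.

Returns and incomes lie in compact intervals of positive numbers, and

$$\varsigma=\big(\beta\sup R^{1-\gamma}\big)^{1/\gamma}<1. \tag{2}$$

With logarithmic utility, $\varsigma=\beta$. The infinite-horizon rule is taken to be the limit of the finite-horizon optimal rules. The following lemma records its standard properties.

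**LEMMA 1 (Convex saving).** *At each history and income state, saving is a convex nondecreasing function $s(x)$ of cash $x=Ra+y$. It satisfies the Euler conditions and $0\le s(x)\le\varsigma x$. It vanishes up to a threshold $x^*>0$ and has a positive right derivative there.*

PROOF. Suppose next period's consumption $c'$ is concave, nondecreasing, and at least $(1-\varsigma)x$. The terminal rule $c'(x)=x$ has these properties. Put

$$e(a')=\big(\beta\,\mathbb E[R'\,c'(R'a'+y')^{-\gamma}]\big)^{-1/\gamma}.$$

A power mean with negative exponent is concave and monotone. Hence $e$ is positive, concave, and nondecreasing on a neighborhood of $[0,\infty)$.

The first-order condition gives $s(x)=0$ for $x\le x^*=e(0)$. Above $x^*$, the function $s$ is the inverse of $a'\mapsto a'+e(a')$. It is therefore convex, with slope in $[0,1]$ and right derivative $1/(1+e'(0+))>0$ at $x^*$. By (2), $e(a')\ge(1-\varsigma)a'/\varsigma$, so $s(x)\le\varsigma x$. Thus $c=x-s$ inherits the properties of $c'$.

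This step is monotone in $c'$, so the finite-horizon consumption rules decrease to a limit. The limit satisfies the same recursion by dominated convergence. □

Write $g(a,j)=s(Ra+y(j))$. This rule is convex and nondecreasing in $a$, with slope at most $\varsigma R$.

### 2.2. Counterfactual family and loss

Choose units so that the distributions under study are probability measures $\mu=(\mu_1,\dots,\mu_J)$ on $[0,1]\times\{1,\dots,J\}$. Call the masses $m_j$ of the $\mu_j$ the *income shares*. The supplied record $q(\mu)$ contains these shares and aggregate wealth.

A target view $v$ consists of a policy environment, a horizon $t\ge1$, and an aggregate history. If $K_t$ is aggregate wealth when households start from $\mu$, the target is its present value,

$$F_v(\mu)=\frac{K_t}{R_0\cdots R_{t-1}}. \tag{3}$$

Consumption follows from the budget identity, and a policy response is a difference of two targets. The family includes all admissible price processes, so it contains the household side of any market-clearing calculation.

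**DEFINITION 1 (Record loss).** *For a set $\mathcal K$ of distributions and an augmentation $b:\mathcal K\to\mathbb R^d$, put*

$$\mathcal L(b;\mathcal K)=\inf_h\ \sup_{\mu\in\mathcal K}\ \sup_v\ |F_v(\mu)-h_v(q(\mu),b(\mu))|.$$

The decoder $h$ is unrestricted. The loss is therefore half the largest target difference between two distributions with the same record.

A *continuous statistic* is a weakly continuous function of $\mu$. A *generalized moment* is an average $\int\varphi(a,j)\,d\mu$ of a fixed bounded function. *Power moments* are the averages $\int a^i\,d\mu_j$.

### 2.3. Response geometry

Define

$$S_j^\mu(\tau)=\int(a-\tau)_+\,d\mu_j,\qquad D(\mu,\nu)=\sum_j\Big(|m_j^\mu-m_j^\nu|+\max_{\tau\in[0,1]}|S_j^\mu(\tau)-S_j^\nu(\tau)|\Big).$$

The distance $D$ metrizes weak convergence. Throughout, $\Delta$ denotes the difference between the two objects being compared.

A convex nondecreasing function $f$ on $[0,1]$ with slope at most $\lambda$ is a constant plus a mixture of hinges $(a-\tau)_+$ of total weight at most $\lambda$. For equal income shares,

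$$\Big|\int f\,d(\mu_j-\nu_j)\Big|\le\lambda\max|\Delta S_j|. \tag{4}$$

**PROPOSITION 1 (Counterfactual distance).** *If $\mu$ and $\nu$ have the same income shares, then*

$$\frac\beta2\,D(\mu,\nu)\le\sup_v|F_v(\mu)-F_v(\nu)|\le D(\mu,\nu). \tag{5}$$

PROOF. Along any history, $a_t$ is a composition of convex nondecreasing functions of $a_0$. It is therefore convex and nondecreasing, with slope at most $R_0\cdots R_{t-1}$. Average over income histories and apply (4) to obtain the upper bound.

For the lower bound, take $R_0=1$ and $y_0(j)=2-\tau_j$, followed by $R_t=1/\beta$ and $y_t=2$ forever. An unconstrained household keeps consumption constant, so first-period saving is $\beta(a-\tau_j)_+$. The target difference is $\beta\sum_j\Delta S_j(\tau_j)$. Since $\Delta S_j(1)=0$, at least one of $\sum_j\max\Delta S_j$ and $\sum_j\max(-\Delta S_j)$ is $D/2$ or more. □

Let $Q_j$ be the quantile function of $\mu_j$ on $(0,m_j)$. The wealth of the richest mass $u$ in group $j$ is $\Lambda_j(u)=\int_{m_j-u}^{m_j}Q_j$. This is a Lorenz curve in levels, and it is conjugate to $S_j$:

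$$S_j(\tau)=\max_u\{\Lambda_j(u)-\tau u\},\qquad \Lambda_j(u)=\min_\tau\{S_j(\tau)+\tau u\}.$$

For equal income shares, these identities give

$$D(\mu,\nu)=\sum_j\max|\Delta\Lambda_j|\ \le\ W(\mu,\nu):=\max_j\operatorname{ess\,sup}|\Delta Q_j|. \tag{6}$$

Households contract the strong distance $W$, while prices respond to the weak distance $D$.

## 3. Long-run aggregation

### 3.1. Recursive equilibria

The aggregate shock is a Markov process on a compact set $Z\subset\mathbb R^k$, with a closed set of feasible transitions. Income shares $\pi(z)$ and transition matrices $\Pi(z,z')$ satisfy $\pi(z)\Pi(z,z')=\pi(z')$. Both are locally constant. Local constancy is automatic for finite $Z$, and it allows income levels and returns to vary continuously.

A recursive equilibrium is defined on a nonempty closed set $\mathcal S$ of states $(\mu,z)$, where $\mu$ has shares $\pi(z)$. Prices are functions of the state, with returns at most $\bar R$. The saving rule $g(a,j;\mu,z)$ solves the household problem for the policy environment generated from that state. The set $\mathcal S$ is invariant under

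$$\mu'_{j'}=\sum_j\Pi_{jj'}(z,z')\,g(\cdot,j;\mu,z)_\#\mu_j, \tag{7}$$

where $\#$ denotes the image measure. A *path* starts in $\mathcal S$ and follows (7) along feasible shocks.

**ASSUMPTION 1 (Fortunes dissipate).** *There is $A>0$ with the following property. For each initial wealth level, there is a date at which the household's wealth is at most $A$ along every path and income history.*

With logarithmic utility and bounded incomes, this holds if products of $t$ consecutive values of $\beta R$ decay geometrically in $t$. The value of $\beta R$ may exceed one temporarily.

**ASSUMPTION 2 (Regularity).** *There is $L$ such that, for all $a\in[0,1]$, all $j$, and all states in $\mathcal S$,*

$$|g(a,j;\mu,z)-g(a,j;\nu,\tilde z)|\le L\{D(\mu,\nu)+|z-\tilde z|\}.$$

By Proposition 1, this bounds the difference in equilibrium rules by a multiple of the difference in aggregate saving at common prices. The constant $L$ may be large.

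Let $\mathcal S_t$ be the set of states that occur at date $t$ on some path. These sets decrease, and their intersection $\mathcal S_\infty$ is invariant. Write $\mathcal K_t$ and $\mathcal K_\infty$ for the corresponding sets of distributions. Inequality (9) below makes (7) continuous, so $\mathcal S_\infty$ is nonempty and compact. Every stationary equilibrium process lies in it almost surely.

### 3.2. The size of the reachable set

**LEMMA 2 (Contraction up to Lorenz feedback).** *Under Assumptions 1 and 2, there are $T$, $C_1$, and $\delta_0>0$ such that two paths with $\eta=\max_{t\le T}|z_t-\tilde z_t|\le\delta_0$ have equal income shares through date $T$ and satisfy*

$$W(\mu_T,\nu_T)\le\tfrac14W(\mu_0,\nu_0)+C_1\{D(\mu_0,\nu_0)+\eta\}. \tag{8}$$

PROOF. Take $T$ from Assumption 1 for initial wealth $1+4A$. Along any path and income history, the map $G$ from $a_0$ to $a_T$ is nonnegative, convex, and nondecreasing. Its slope on $[0,1]$ is at most

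$$\frac{G(1+4A)-G(1)}{4A}\le\frac14.$$

By compactness, choose $\delta_0$ so that the two paths have the same shares and transition matrices.

Let $g_t$ and $\tilde g_t$ be their saving rules, and put $D_t=D(\mu_t,\nu_t)$. The function $(g_t(\cdot,j)-\tau)_+$ is convex and nondecreasing, with slope at most $\bar R$. Equations (4) and (7) give

$$D_{t+1}\le\bar RD_t+\max_{a\le1,\,j}|g_t-\tilde g_t|\le(\bar R+L)D_t+L\eta. \tag{9}$$

Thus $\max|g_t-\tilde g_t|\le C(D_0+\eta)$ for $t<T$.

Pair households with the same initial income state and wealth quantile, and give each pair the same income history. Let $a_t$ and $\tilde a_t$ be their wealth levels. Let $\hat a_t$ start from $\tilde a_0$ and follow the rules $g_t$. Then $|a_T-\hat a_T|\le W(\mu_0,\nu_0)/4$. Since $\tilde a_t\in[0,1]$ almost surely,

$$|\hat a_{t+1}-\tilde a_{t+1}|\le\bar R\,|\hat a_t-\tilde a_t|+C(D_0+\eta).$$

Hence $|a_T-\tilde a_T|$ is almost surely bounded by the right side of (8). Within each date-$T$ income group, a coupling with this bound gives the same bound for the quantile functions. □

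**PROPOSITION 2 (Covering bound).** *Under Assumptions 1 and 2, $\mathcal K_{nT}$ can be covered by $N_n$ sets of $D$-diameter at most $2^{-n}$. Here $\log N_n\le C(n+1)$ if $Z$ is finite, and $\log N_n\le C(n+1)^2$ in general.*

PROOF. By (6), it suffices to construct cells with common income shares and $W$-diameter at most $2^{-n}$. For $n=0$, group distributions by the finitely many share vectors.

Take a cell at stage $n$ and put $\delta=2^{-n}$. For two distributions in it, $\Delta\Lambda_j$ vanishes at zero and is $\delta$-Lipschitz. Fix an integer $M\ge16C_1$. Over the cell, each number

$$\Lambda_j(im_j/M),\qquad i=1,\dots,M,\quad j=1,\dots,J,$$

lies in an interval of length $\delta m_j$. Cut each interval into $M$ equal pieces. This divides the cell into at most $M^{JM}$ parts. Within a part, $\max|\Delta\Lambda_j|\le2\delta m_j/M$, so $D\le\delta/(8C_1)$. The number of parts does not depend on $n$.

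Next divide $Z^{T+1}$ into sets of diameter at most $\min\{\delta_0,\delta/(8C_1)\}$. This takes at most $|Z|^{T+1}$ sets if $Z$ is finite, and at most $(C2^n)^{k(T+1)}$ in general.

Each distribution in $\mathcal K_{(n+1)T}$ ends a $T$-period path that starts in $\mathcal K_{nT}$. Group these paths by their initial part and their shock set. By (8), endpoints in one group have equal shares and

$$W\le\delta/4+\delta/8+\delta/8=\delta/2.$$

Multiplying the counts over the stages proves the result. □

### 3.3. From coverings to moments

Draw independent coefficients $\xi$ uniformly from $[0,1]$ and put

$$\varphi(a,j)=\xi_j+\sum_{\ell\ge0}4^{-\ell}\sum_{i=0}^{2^\ell-1}\xi_{j\ell i}\,(a-i2^{-\ell})_+. \tag{10}$$

This function is nondecreasing, convex, and Lipschitz in wealth. Let $b(\mu)$ collect the averages of $d$ independent copies. In the maximum norm, $|b(\mu)-b(\nu)|\le2D(\mu,\nu)$.

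**LEMMA 3 (Random moments).** *Suppose $\mathcal K$ is covered by $N$ sets of $D$-diameter at most $\delta$, and let $\delta\le r\le1$. Outside an event of probability at most $N^2\{10\delta(8J/r)^3\}^d$, all $\mu,\nu\in\mathcal K$ satisfy*

$$|b(\mu)-b(\nu)|\le\delta\quad\Longrightarrow\quad D(\mu,\nu)\le3r.$$

PROOF. Fix a pair with $D\ge r$. One of the $2J$ terms in $D$ is at least $r/(2J)$. Suppose it is $\max|\Delta S_j|$, and choose $\ell$ with $r/(8J)<2^{-\ell}\le r/(4J)$. Since $\Delta S_j$ is 1-Lipschitz, $|\Delta S_j(i2^{-\ell})|\ge r/(4J)$ for some $i$.

The coefficient of $\xi_{j\ell i}$ in $\int\varphi\,d(\mu-\nu)$ then has magnitude at least $(r/8J)^3$. If the large term is $|\Delta m_j|$, the same holds for $\xi_j$. Conditioning on the other coefficients gives

$$\Pr\{|b(\mu)-b(\nu)|\le5\delta\}\le\{10\delta(8J/r)^3\}^d.$$

Choose one point from each covering set. A pair that violates the implication yields two chosen points with $D\ge r$ and $|\Delta b|\le5\delta$. Apply a union bound. □

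### 3.4. Exact aggregation and Bellman closure

**THEOREM 1 (Exact aggregation with finitely many shocks).** *In the setting of Section 3.1, let $Z$ be finite and let Assumptions 1 and 2 hold. There is a finite $d$ such that almost every draw of $d$ moments from (10) has the following properties.*

*(a) For some $C$, $\alpha>0$, and $\varrho<1$, all $t$ and all $\mu,\nu\in\mathcal K_t$ satisfy*

$$D(\mu,\nu)\le C\{|b(\mu)-b(\nu)|^\alpha+\varrho^t\}. \tag{11}$$

*(b) On $\mathcal K_\infty$, the distribution is a Hölder continuous function of its moments. In particular, $\mathcal L(b;\mathcal K_\infty)=0$.*

*(c) On $\mathcal S_\infty$, the moments obey an exact law $b_{t+1}=\Psi(b_t,z_t,z_{t+1})$, with $\Psi$ Hölder continuous. Prices are functions of $(b,z)$, and the household problem with state $(a,j,b,z)$ yields the equilibrium saving rule.*

PROOF. Proposition 2 gives $N_n\le C2^{\omega n}$ for some $\omega$. Choose $d>2\omega$, and then $\alpha>0$ with $d(1-3\alpha)>2\omega$. Apply Lemma 3 to $\mathcal K_{nT}$ with $\delta=2^{-n}$ and $r=2^{-\alpha n}$. The failure probability is at most a constant times $2^{n\{2\omega-d(1-3\alpha)\}}$, which is summable.

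By the Borel–Cantelli lemma, there is almost surely an $n_0$ such that, for $n\ge n_0$ and $\mu,\nu\in\mathcal K_{nT}$,

$$|\Delta b|\le2^{-n}\quad\Longrightarrow\quad D(\mu,\nu)\le3\cdot2^{-\alpha n}.$$

For $\mu,\nu\in\mathcal K_t$, put $x=\max\{|\Delta b|,2^{-t/T}\}$. If $x\le2^{-n_0}$, take the largest $n$ with $x\le2^{-n}$. Then $nT\le t$ and $D\le3(2x)^\alpha$. For larger $x$, boundedness of $D$ gives the same estimate with a larger constant. This proves (a).

Letting $t\to\infty$ shows that $b$ has a Hölder continuous inverse $h$ on $b(\mathcal K_\infty)$. This proves (b).

For (c), define $\Psi$ by applying $h$, then (7), then $b$. The last two maps are Lipschitz by (9) and the bound following (10). Since $\mathcal S_\infty$ is invariant, iteration of $\Psi$ reproduces the equilibrium moments along every shock history. Composing the price functions with $h$ reproduces equilibrium prices. A household that forecasts with $\Psi$ therefore faces the equilibrium price process. □

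Part (c) supplies the reward and transition closure that Xon (2026, Proposition 7) takes as a hypothesis. The coordinates are ordinary cross-sectional averages, and (11) controls the effect of measuring them with error. The proof never requires two economies with the same shocks to converge, so it allows multiple steady states and endogenous cycles.

The count is simple when saving rules do not depend on $\mu$ and have slope at most $\rho<1$. Then $\mathcal K_t$ is covered by $|Z|^{t+1}$ sets of diameter $\rho^t$, and any $d>2\log|Z|/\log(1/\rho)$ works.

### 3.5. Continuous shocks

**THEOREM 2 (Logarithmic aggregation).**

*(a) In the setting of Section 3.1, let Assumptions 1 and 2 hold. There is $C$ with the following property. For each $\varepsilon\in(0,1/2)$, there are at most $C\log(1/\varepsilon)$ generalized moments such that, for $t\ge C\log(1/\varepsilon)$ and $\mu,\nu\in\mathcal K_t$,*

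$$|b(\mu)-b(\nu)|\le\varepsilon^C\quad\Longrightarrow\quad D(\mu,\nu)\le\varepsilon.$$

*In particular, $\mathcal L(b;\mathcal K_t)\le\varepsilon$.*

*(b) There is an economy satisfying these assumptions, with a scalar i.i.d. shock, and a constant $c>0$ such that every continuous $b:\mathcal K_\infty\to\mathbb R^d$ has $\mathcal L(b;\mathcal K_\infty)\ge c^{d+1}$.*

PROOF. For (a), apply Lemma 3 with $\delta=2^{-n}$ and $r=2^{-n/4}$. The failure probability is at most

$$e^{2C(n+1)^2}\{10(8J)^32^{-n/4}\}^d.$$

It is below one when $n$ is large and $d$ is a sufficiently large multiple of $n$. Take $n$ of order $\log(1/\varepsilon)$ and use Proposition 1.

For (b), take logarithmic utility, $\beta=1/8$, and a storage technology with $R=1$. Income is $1/4$ or $z_t$ with equal probability, independently over time. The aggregate shock $z_t$ is i.i.d. uniform on $[5,6]$.

Saving is a single function $s(x)\le x/8$. Thus $[0,1]$ is invariant and both assumptions hold. Since $7x/8\le c(x)\le x$, the threshold $x^*=8/\mathbb E[1/c(y')]$ lies in $(3,4]$. Low-income households save nothing. High-income households have cash at least 5, where the slope of $s$ is at least some $\kappa\in(0,1)$.

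Given an infinite shock history, mass $2^{-i-1}$ has had exactly $i$ high draws since its last low draw. Its wealth satisfies

$$w_0(t)=0,\qquad w_{i+1}(t+1)=s(w_i(t)+z_t).$$

These levels are nondecreasing in $i$. Each therefore occupies a fixed quantile interval, of length $2^{-i-2}$ in each income group. For two shock histories, (6) gives $|\Delta w_i(0)|\le2^{i+2}D$ at date zero.

Fix $n$ and put $E_r=\max_{i\le n-r}|\Delta w_i(-r)|$. For $r<n$, the recursion with $i=0$ gives $|\Delta z_{-r-1}|\le E_r/\kappa$. The other indices then give $E_{r+1}\le2E_r/\kappa$. Consequently,

$$\max_{1\le r\le n}|\Delta z_{-r}|\le4(4/\kappa)^nD. \tag{12}$$

Take $n=d+2$, fix all older shocks, and let the last $n$ shocks range over the boundary of $[5,6]^n$. Aggregate wealth and $b$ form a continuous map from this $(d+1)$-sphere to $\mathbb R^{d+1}$. By the Borsuk–Ulam theorem, two antipodal histories have the same record. They differ by one in some coordinate, so $D\ge(\kappa/4)^n/4$. Proposition 1 completes the proof. □

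The borrowing constraint creates the lower bound. Each period it releases a new cohort, and that cohort's wealth stores one more real number from the shock history.

## 4. Unrestricted distributions

A policy calculation may start from a measured distribution that the model would never generate. Let $\mathcal P$ contain all distributions on $[0,1]\times\{1,\dots,J\}$ with given positive income shares $\pi$.

Let $\mathcal E_d^{\rm con}$ and $\mathcal E_d^{\rm mom}$ be the infimal losses on $\mathcal P$ from $d$ continuous statistics and $d$ generalized moments. Let $\mathcal E_d^{\rm pow}$ be the loss from the first $\lfloor d/J\rfloor$ power moments of each income group.

**THEOREM 3 (Compression frontier).**

*(a) For an absolute constant $C$ and all $d\ge J$,*

$$\mathcal E_d^{\rm con}\le C(J/d)^2,\qquad\mathcal E_d^{\rm mom}\le C(J/d)^{3/2},\qquad\mathcal E_d^{\rm pow}\le CJ/d.$$

*(b) Fix any environment in which, for some income state, the date-zero borrowing constraint binds exactly on $[0,a^*]$ with $0<a^*<1$. Restrict the targets to the responses of $K_1$ to one-time uniform transfers in $[0,\bar\theta]$, at unchanged prices. For every $\bar\theta>0$, there is $c>0$ such that the three losses are at least $cd^{-2}$, $cd^{-3/2}$, and $cd^{-1}$.*

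The proof of Proposition 1 exhibits environments as in (b). All three exponents are therefore sharp for the full target family.

PROOF OF (a). By Proposition 1, it suffices to bound $\max|\Delta S|$ for one income group of unit mass using $O(n)$ coordinates. The group errors are then averaged with weights $\pi_j$, and $n$ is taken of order $d/J$.

For a dyadic interval $I$, let $\lambda_I$ be the average of $S$ at its endpoints minus $S$ at its midpoint. This is the integral against $\mu$ of a tent function on $I$ of height $|I|/4$. The vector $\lambda^\ell$ for intervals of length $2^{-\ell}$ is nonnegative, with $\|\lambda^\ell\|_1\le2^{-\ell}$. Successive linear interpolation gives

$$\max|\Delta S|\le|\Delta S(0)|+\sum_{\ell\ge0}\|\Delta\lambda^\ell\|_\infty. \tag{13}$$

Let $n=2^{\ell_0}$. Record $S(0)$ and all levels below $\ell_0$, using $n$ moments. Levels from $2\ell_0$ onward contribute at most $2n^{-2}$. It remains to treat $\ell=\ell_0+i$ for $0\le i<\ell_0$.

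*Continuous statistics.* Put $\eta_i=n^{-2}2^{-i/2}$. The vector with entries $(\lambda_I-\eta_i)_+$ is continuous in $\mu$ and has at most $n_i=\lfloor n2^{-i/2}\rfloor$ nonzero entries. Record its product with a Vandermonde matrix with $2n_i$ rows and distinct nodes. Such a matrix is injective on vectors with at most $n_i$ nonzero entries.

Equal records therefore imply $\|\Delta\lambda^\ell\|_\infty\le\eta_i$. Summing over $i$ gives $O(n)$ coordinates and error $O(n^{-2})$.

*Generalized moments.* Use the polynomial construction of nearly orthogonal vectors (Kashin 1975; DeVore 2007). Choose a prime $P$ between $(n2^{-i/2})^{1/2}$ and twice its ceiling. Then $2^\ell\le n^2\le P^8$. Assign to each interval $I$ a distinct polynomial of degree at most seven over the field with $P$ elements.

Let $v_I\in\mathbb R^{P^2}$ be the indicator of that polynomial's graph, divided by $\sqrt P$. These are unit vectors with pairwise inner products in $[0,7/P]$. Record the $P^2$ moments $\sum_I\lambda_Iv_I$. If two records agree, taking inner products with $v_I$ gives

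$$|\Delta\lambda_I|\le(7/P)\|\Delta\lambda^\ell\|_1\le14\,n^{-3/2}2^{-3i/4}.$$

Summing over $i$ gives $O(n)$ moments and error $O(n^{-3/2})$.

*Power moments.* By Jackson's theorem, every 1-Lipschitz function on $[0,1]$ is uniformly within $C/n$ of a polynomial of degree $n$ (DeVore and Lorentz 1993). Apply this to each hinge. □

PROOF OF (b). Let $g$ be the date-zero saving rule in the stated income state $j$. By Lemma 1, the measure $dg'$ vanishes below $a^*$ and has an atom $\kappa>0$ at $a^*$. Choose a positive $w\le\min\{a^*,\bar\theta/R_0\}$ so that $dg'$ has mass at most $\kappa/2$ on $(a^*,a^*+w]$.

Let $\sigma$ be a signed measure on $I=[a^*-w,a^*]$ with zero mass and zero mean. Its transform $S^\sigma$ vanishes outside $I$. Under a transfer $R_0\theta$ with $0\le\theta\le w$,

$$\int g(a+\theta)\,d\sigma=\kappa S^\sigma(a^*-\theta)+\int_{(a^*,a^*+w]}S^\sigma(\tau-\theta)\,dg'(\tau). \tag{14}$$

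This is zero at $\theta=0$. When $a^*-\theta$ maximizes $|S^\sigma|$, its magnitude is at least $(\kappa/2)\max|S^\sigma|$.

If $\sigma$ has total variation at most two, it is a difference of probability measures. Place them in group $j$ with weight $\pi_j$ and keep the other groups fixed. The two distributions have the same supplied record, and their responses differ by at least $(\pi_j\kappa/2)\max|S^\sigma|$.

Divide $I$ into $n$ equal intervals. Let $e_i$ put mass $1/2$ at each endpoint of the $i$th interval and mass $-1$ at its midpoint $x_i$. The measure $\sigma_u=\sum_iu_ie_i$ satisfies

$$\max|S^{\sigma_u}|=w\|u\|_\infty/(4n). \tag{15}$$

*Continuous statistics.* Take $n=d+1$. For $\|u\|_\infty=1$, define the probability measure

$$\mu_u=\frac1n\sum_i\Big(\delta_{x_i}+\frac{1+u_i}2\,e_i\Big).$$

The Borsuk–Ulam theorem gives $u$ for which $\mu_u$ and $\mu_{-u}$ yield the same record. Their difference is $\sigma_u/n$, so $\max|\Delta S|=w/(4n^2)$.

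*Generalized moments.* Take $n=2d$. The vectors $u$ for which all $d$ moments of $\sigma_u$ vanish form a subspace of dimension at least $n/2$. Its orthogonal projector has a diagonal entry of at least $1/2$. The corresponding column $u$ satisfies $\|u\|_\infty\ge\|u\|_2^2\ge1/2$. Hence $\|u\|_\infty/\|u\|_1\ge(2n)^{-1/2}$. Normalize $\|u\|_1=1$ and apply (15).

*Power moments.* By Bernstein's theorem, the uniform distance from $|x|$ to polynomials of degree $d$ on $[-1,1]$ is at least a constant times $1/d$ (DeVore and Lorentz 1993). Duality gives a measure $\sigma$ on $I$ of total variation one that annihilates these polynomials and has $|S^\sigma|\ge cw/d$ at the midpoint. □

The upper bounds do not depend on patience, risk aversion, aggregate risk, or the horizon. They also have an equilibrium interpretation. Prices that clear the asset market from $\mu$ clear it within $2\mathcal L(b;\mathcal P)$ in present value, at every history, from any distribution with the same record.

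## 5. Conditions on primitives

### 5.1. Dependence on prices

In this section, returns and incomes lie in fixed intervals $[\underline R,\bar R]$ and $[\underline y,\bar y]$ of positive numbers. With $\varsigma$ computed from the return interval, assume

$$\beta\bar R<1,\qquad\varsigma<1,\qquad\varsigma(\bar R+\bar y)\le1. \tag{16}$$

Then $[0,1]$ is invariant. Put $\rho=\max\{\beta,\varsigma\}\bar R<1$, which bounds the slope of every saving rule. The next argument adapts the marginal-utility contraction of Li and Stachurski (2014).

**LEMMA 4 (Price sensitivity).** *Suppose two environments satisfy (16) and have the same histories and probabilities. If their returns and incomes at date $t$ differ by at most $\eta_t$, then, on $[0,1]$,*

$$\sup|g_t-\tilde g_t|\le C\sum_{r\ge0}\rho^r\eta_{t+r}.$$

PROOF. Consumption lies in a fixed compact interval of positive numbers. Let $M_t$ be the supremum of the difference in date-$t$ marginal utility over histories, income states, and $a\in[0,1]$. Consider a point where $c<\tilde c$; the other case is symmetric.

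If $g\le\tilde g$, the budget constraint gives $\tilde c-c\le2\eta_t$. If $g>\tilde g$, the first household is unconstrained. Write $m'(\cdot)$ for next period's marginal utility as a function of wealth. It is nonincreasing, so

$$c^{-\gamma}=\beta\mathbb E[R'm'(g)]\le\beta\mathbb E[R'm'(\tilde g)],\qquad\tilde c^{-\gamma}\ge\beta\mathbb E[\tilde R'\tilde m'(\tilde g)].$$

The two cases give $M_t\le C(\eta_t+\eta_{t+1})+\rho M_{t+1}$. Iterate, using boundedness of $M_t$, and convert marginal utility back to saving. □

### 5.2. Closed economies

Let $Z$ be finite. Let the price schedules $R(K,z)$ and $y_j(K,z)$ satisfy (16) and be $\chi$-Lipschitz in aggregate capital $K\in[0,1]$. Let $\mathcal S$ contain every $(\mu,z)$ with shares $\pi(z)$.

A forecast $\mathbf K$ assigns a capital stock in $[0,1]$ to each shock history. Write $\mathcal T_\mu\mathbf K$ for the aggregate wealth chosen under that forecast. An equilibrium is a fixed point of $\mathcal T_\mu$. Forecasts are compared in the supremum norm.

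**PROPOSITION 3 (Regular equilibria).** *In this setting, suppose each state has an equilibrium $\mathbf K_\mu$ and, for a common $L_0$ and all forecasts,*

$$\|\mathbf K-\mathbf K_\mu\|\le L_0\|\mathbf K-\mathcal T_\mu\mathbf K\|. \tag{17}$$

*Then equilibrium is unique and recursive, and Assumptions 1 and 2 hold. Existence and (17) both hold when $\chi$ is sufficiently small.*

Condition (17) says that a forecast which nearly clears markets is near equilibrium.

PROOF. Condition (17) gives uniqueness. Continuations of equilibria are equilibria, so the equilibrium is recursive. Assumption 1 follows from $a_{t+1}\le\rho a_t+\varsigma\bar y$.

For states with the same shock, (4) and the slope bound give $\|\mathcal T_\mu\mathbf K-\mathcal T_\nu\mathbf K\|\le D(\mu,\nu)$. Taking $\mathbf K=\mathbf K_\nu$ in (17) yields $\|\mathbf K_\nu-\mathbf K_\mu\|\le L_0D(\mu,\nu)$. Lemma 4 then gives Assumption 2. States with different shocks are covered by enlarging $L$.

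Finally, Lemma 4 and the slope bound make $\mathcal T_\mu$ Lipschitz with constant $C\chi/(1-\rho)^2$. When this is at most $1/2$, the contraction theorem gives existence and (17) with $L_0=2$. □

### 5.3. Perfect-foresight transitions

For deterministic transitions, the logarithmic count needs no equilibrium regularity.

**PROPOSITION 4 (Aggregation without regularity).** *Fix an income transition matrix with invariant shares $\pi$, and maintain (16). Let $\mathcal K_t$ contain every date-$t$ distribution generated by an initial distribution in $\mathcal P$ and a fully anticipated deterministic path of returns and incomes within the bounds. Then the conclusion of Theorem 2(a) holds.*

PROOF. Suppose $t\ge r$ and two price paths agree within $\eta$ on dates $t-r,\dots,t+r$. By Lemma 4, their saving rules differ by at most $C(\eta+\rho^r)$ on dates $t-r,\dots,t-1$. Pairing households at date $t-r$ gives $W(\mu_t,\nu_t)\le C'(\eta+\rho^r)$.

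To make this at most $2^{-n}$, take $r=O(n)$ and $\eta$ proportional to $2^{-n}$. The $(J+1)(2r+1)$ prices then fall into $e^{O(n^2)}$ cells. For $t\ge r$, this is the covering bound used in Theorem 2(a). The sets $\mathcal K_t$ decrease, so the same moments serve at all later dates. □

One set of moments thus serves all such fiscal transitions and all their equilibria, including indeterminate ones.

## 6. Conclusion

The number of coordinates a wealth distribution needs depends on where the distribution comes from. In a regular equilibrium with dissipating fortunes, finitely many shock values leave only a finite-dimensional set of long-run distributions. Finitely many generalized moments then preserve every target and close the Bellman equation exactly. Continuous shocks can raise the count to order $\log(1/\varepsilon)$.

For unrestricted distributions, a borrowing constraint and a small transfer force a polynomial count, and nonlinear statistics strictly outperform moments. Regularity at standard calibrations, the smallest exact count, and economies with several assets remain open.
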